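# The Price of Concavity in Combinatorial Auctions: Tight Welfare Bounds via Sketched Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidekrüger et al. analyze gradient-based equilibrium learning under a criterion that makes each bidder's utility concave in her own bid. We ask how efficient an auction can be if it is designed to meet this criterion with bids in $\mathbb R^d$. Bidding lotteries over $d+1$ messages gives a welfare loss of order $d^{-2}$. For single-minded bidders with independent values, we show that this rate is optimal for dominant strategies, but not for Bayesian Nash equilibria. For these, the optimal loss is $\Theta(d^{-4})$ whenever the value densities are bounded above and below, and $\Theta(d^{-3})$ in the worst case over priors. The upper bounds come from auctions in which a bid is a linear sketch of a lottery. The lower bounds hold for all bidding languages and payment rules, and extend to approximate equilibria.

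## 1 Introduction

A bidder who follows payoff gradients is best served by an auction in which her utility is concave in her bid. Her local optima are then best responses, and online gradient ascent gives her vanishing regret [15]. In their study of Neural Pseudogradient Ascent, Heidekrüger et al. [1] formalize such a requirement as *strict ex-interim payoff monotonicity*. They note that it is hard to verify for a given auction.

We turn the criterion into a design constraint. If the auctioneer may choose the bidding language, the allocation rule and the payments freely, how much welfare does concavity cost?

The answer depends on the dimension $d$ of a bid. Any auction with $d+1$ messages becomes linear once bidders submit lotteries over the messages. The auctions of Blumrosen, Nisan and Segal [8] therefore give a loss of $O(d^{-2})$ for a single item. To our knowledge, this is the best bound that follows from earlier work. It is tempting to think that it is optimal, so that one concave dimension is worth one message.

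We show that $d$ concave dimensions are worth about $d^2$ messages, and no more. Table 1 gives the rates, which hold for any fixed number of single-minded bidders with at least one conflict between their bundles. This includes the single-item and local-local-global (LLG) environments of [1] with independent, bounded values and risk-neutral bidders.

| Equilibrium concept | Priors | Optimal welfare loss |
|---|---|---|
| Bayesian Nash | densities bounded above and below | $\Theta(d^{-4})$ |
| Bayesian Nash | worst case | $\Theta(d^{-3})$ |
| dominant strategies | densities bounded above and below | $\Theta(d^{-2})$ |

*Table 1: The price of concavity with bids in $\mathbb R^d$.*

Section 2 sets up the model and Section 3 reviews earlier work. Section 4 constructs the auctions, and Section 5 gives the matching lower bounds. Section 6 lists what remains open. Proofs are in the appendices.

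## 2 Problem statement

**Bidders and prices.** Each of $n\ge2$ bidders wants one publicly known bundle, and at least two of these bundles overlap. The values $v_i\in\mathcal V_i=[0,\bar v_i]\subseteq[0,1]$ are independent. The law $F_i$ of $v_i$ has a density $f_i$ that is positive on $\mathcal V_i$. The prior $F$ is *regular* if each $f_i$ is bounded and bounded away from zero on $\mathcal V_i$.

A set $W$ of bidders is feasible if their bundles are disjoint. The convex hull $\mathcal X$ of the indicator vectors of feasible sets is downward closed and contains the unit vectors. Let $x^*(v)$ be the efficient allocation, with ties broken by a fixed order on feasible sets. The *price* faced by bidder $i$ is

$$\tau_i(v_{-i})=\max_{W\not\ni i}\sum_{l\in W}v_l-\max_{W\ni i}\sum_{l\in W\setminus\{i\}}v_l\ \ge0,$$

where $W$ ranges over feasible sets. We write $\mu_i$ for its law and $G_i$ for its distribution function. Almost surely $x_i^*=\mathbf 1\{v_i>\tau_i\}$. Writing $x\in\mathcal X$ as a lottery over feasible sets shows that

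$$v\cdot x^*(v)-v\cdot x\ \ge\ |v_i-\tau_i|\,\big|x_i-\mathbf 1\{v_i>\tau_i\}\big|.\tag{1}$$

**Auctions and equilibria.** An *auction of dimension $d$* consists of convex bid sets $\mathcal A_i\subseteq\mathbb R^d$, an allocation rule $x(b)\in\mathcal X$ and payments $p_i(b)$. All maps are measurable, and $p_i(b_i,\cdot)$ is bounded for each $b_i$. The auction may depend on the prior. Utilities are $u_i(v_i,b)=v_ix_i(b)-p_i(b)$.

Given pure strategies $\beta$, let $\bar\ell_i(b_i;v_i)$ be the interim utility that type $v_i$ forgoes by bidding $b_i$ instead of responding optimally to $\beta_{-i}$. The profile is a *Bayesian Nash equilibrium* (BNE) if $\bar\ell_i(\beta_i(v_i);v_i)=0$ for all $i$ and $v_i$. It is an *ex-ante $\epsilon$-BNE* if $\mathbb E\,\bar\ell_i(\beta_i(v_i);v_i)\le\epsilon$ for all $i$. Its welfare loss is

$$\mathcal L(\beta)=\mathbb E\big[v\cdot x^*(v)-v\cdot x(\beta(v))\big].$$

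**Definition 1 (Concave and admissible auctions).** An auction is *concave* if $u_i(v_i,\cdot,b_{-i})$ is concave for all $i$, $v_i\in\mathcal V_i$ and $b_{-i}$. It is *admissible* if, in addition, these functions are strictly concave and continuously differentiable with uniformly bounded gradients, payments are nonnegative, and each bidder has a bid at which she never pays.

The criterion of [1, Definition 1] asks that the interim utility have a continuous, bounded and strictly monotone decreasing gradient in the own bid, against all opponent strategies. Every admissible auction meets it. Conversely, taking constant opponent strategies shows that every auction meeting it is concave. In such an auction $x_i$ is also continuous in $b_i$, which rules out the usual first-price, VCG and core-selecting formats.

We prove lower bounds for concave auctions and upper bounds with admissible ones. Let $\mathcal L_d(F)$ be the infimum of $\mathcal L(\beta)$ over concave auctions of dimension $d$ and their BNE. Define $\mathcal L_d^{\rm DS}(F)$ in the same way for dominant-strategy equilibria.

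## 3 Related work

*Gradient dynamics in auctions.* The classical uniqueness and convergence theorems assume monotonicity of the joint payoff gradient [2, 3, 4]. This is stronger than concavity in the own bid, and none of our results relies on the convergence claim of [1]. Bichler et al. [5] show that the first- and second-price auctions are not monotone. Recent work proves convergence of symmetric gradient play in first-price auctions nonetheless [6]. Dual averaging on discretized distributional strategies [7] obtains linear payoffs by passing to lotteries. These papers take the auction as given.

*Restricted bidding languages.* The closest result is that of Blumrosen, Nisan and Segal [8]. With $k$ messages per bidder, the single-item loss is $O(k^{-2})$, which is tight for uniform values. In their model, dominant strategies come at no additional cost. Under concavity we find that they do not. Johari and Tsitsiklis [9] bound the efficiency of smooth mechanisms with scalar bids under complete information. Even-Dar, Mansour and Nadav [10] study learning in socially concave games, including resource allocation games.

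*Convex surrogates and sketches.* The dimension needed to elicit a decision with a convex loss has been studied in learning theory [11, 12], where flats in the set of distributions give lower bounds. Our problem differs in that the allocation must be feasible and the objective is approximate welfare. We borrow two devices. Resampling a value within an interval is due to Hartline and Lucier [13]. One-sided estimation of ranges from hashed dyadic blocks is the idea behind the count-min sketch [14].

## 4 Concave auctions from sketched lotteries

We start from a truthful auction with finitely many messages and compress its lotteries. The bidder's index is dropped where possible.

**Cells.** Partition $\mathcal V_i$ into cells $I_k=(t_{k-1},t_k]$, $k=1,\dots,K$, with $0$ added to $I_1$. Let $\Delta_k=t_k-t_{k-1}$ and $m_k=\mu_i((t_{k-1},t_k])$. For a profile $c$ of cells, let $y(c)\in\mathcal X$ be the expectation of $x^*(v)$ given that the values lie in these cells. With $H_s(k)=\mathbf 1\{k>s\}$ for $1\le s<K$,

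$$y_i(k,c_{-i})=y_i(1,c_{-i})+\sum_sq_s(c_{-i})H_s(k),$$

where $q_s(c_{-i})=y_i(s+1,c_{-i})-y_i(s,c_{-i})\ge0$. Let $q_s$ be the mean of $q_s(c_{-i})$ under the prior. If the $s$-th increment is sold at unit price $t_s$, a type $v\in I_j$ who names cell $k$ forgoes

$$D(v,k)=\sum_sq_s\,(v-t_s)\big(H_s(j)-H_s(k)\big).$$

Every term of this sum is nonnegative.

**Bids as sketches.** Give each cell a codeword $z_k\in\mathbb R^d$, and let $\mathcal A_i$ be their convex hull. A bid $b$ is consistent with many lotteries $\rho$ over cells, namely all those with $\sum_k\rho_kz_k=b$. Let $H_s^+(b)$ and $H_s^-(b)$ be the maximum and minimum of $\sum_k\rho_kH_s(k)$ over these lotteries. Both are continuous and piecewise linear, $H_s^+$ is concave, and $H_s^-$ is convex.

We allocate according to $H_s^+$ and charge according to $H_s^-$. This makes utility concave, but it rewards ambiguous bids. The code has to keep this reward below the cost of misreporting.

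**Definition 2 (Faithful code).** The codewords are *faithful* if for all $j,s$ there are affine functions $A^\pm_{j,s}$ such that $A^-_{j,s}(z_k)\le H_s(k)\le A^+_{j,s}(z_k)$ for all $k$, with equalities at $k=j$, and

$$\sum_sq_s\,(A^+_{j,s}-A^-_{j,s})(z_k)\le\tfrac12D(v,k)\qquad\text{for all }k\text{ and }v\in I_j.\tag{2}$$

Faithful codewords are distinct, and $A^-_{j,s}\le H_s^-\le H_s^+\le A_{j,s}^+$ on $\mathcal A_i$. In particular $H_s^\pm(z_k)=H_s(k)$.

To see why short faithful codes can exist, consider equal cells and uniform prices. Misreporting by $r$ cells costs about $(r/K)^2$. At distance $r$, it therefore suffices to resolve blocks of about $r^2/K$ cells, and there are about $K/r$ such blocks in range. Recording the block number modulo $K/r$ serves all locations at once. Summing over dyadic $r\ge\sqrt K$ gives dimension $O(\sqrt K)$. Appendix D makes this precise.

**A smooth and feasible auction.** For $\eta>0$, take the Moreau envelopes

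$$H_s^{+,\eta}(b)=\max_{b'\in\mathcal A_i}\Big\{H^+_s(b')-\frac{\|b-b'\|^2}{2\eta}\Big\},\qquad H_s^{-,\eta}(b)=\min_{b'\in\mathcal A_i}\Big\{H^-_s(b')+\frac{\|b-b'\|^2}{2\eta}\Big\}.$$

They are continuously differentiable, and concave and convex respectively [16, Chapter 12]. On $\mathcal A_i$ they satisfy $0\le H_s^{-,\eta}\le H_s^-$ and $H_s^+\le H_s^{+,\eta}\le1$, and they converge uniformly to $H^\pm_s$ as $\eta\to0$.

Fix $\gamma\in(0,1)$. Around each bidder's codewords, choose disjoint balls so small that $H^+_s\le H_s(k)+\gamma/(2n)$ on the $k$-th ball for all $s$. Let $\chi_{i,k}:\mathcal A_i\to[0,1]$ be continuous, supported in that ball, and equal to $1$ at its center. With $\chi(c_{-i},b_{-i})=\prod_{l\ne i}\chi_{l,c_l}(b_l)$, set

$$\begin{aligned}
x_i(b)&=(1-\gamma)\sum_{c_{-i}}\chi(c_{-i},b_{-i})\Big[y_i(1,c_{-i})+\sum_sq_s(c_{-i})H_s^{+,\eta}(b_i)\Big],\\
p_i(b)&=(1-\gamma)\sum_{c_{-i}}\chi(c_{-i},b_{-i})\sum_sq_s(c_{-i})\,t_s\,H_s^{-,\eta}(b_i)+\eta\|b_i-z_1\|^2.
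\end{aligned}\tag{3}$$

**Proposition 1.** *There is an absolute constant $C$ with the following property. For every prior and every $d\ge1$:*

*(a) if all $f_i\le\Lambda$, some admissible auction of dimension $d$ has a BNE with $\mathcal L\le C(n\Lambda)^{5/3}d^{-4}$;*

*(b) with no bound on the densities, some admissible auction of dimension $d$ has a BNE with $\mathcal L\le Cn\,d^{-3}$.*

The proof is in Appendix A. The bounds do not depend on the number of items.

**Dominant strategies.** Condition (2) holds only on average over opponents. Without this averaging, we fall back on uncompressed lotteries, made strictly concave by a quadratic payment (Appendix B).

**Proposition 2.** *If all $f_i\le\Lambda$, some admissible auction of dimension $d$ has a dominant-strategy equilibrium with $\mathcal L\le n\Lambda/(2d^2)$.*

## 5 Matching lower bounds

Any $d+2$ bids are affinely dependent, so some bid is a mixture of them in two different ways. If the allocation separates types at distance $g$, concavity makes this ambiguous bid worth an extra amount of order $g$. Misreporting across $d+2$ such types costs only about $(dg)^2$. Hence $g\gtrsim d^{-2}$, and the welfare loss is at least of order $g^2$. This argument needs a range of values in which there is competition.

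**Definition 3 (Contested interval).** An interval $J$ of length $h>0$ is *contested* for bidder $i$, with parameters $\theta,\lambda>0$ and $\Lambda\ge1$, if:

1. $[v-\theta,v+\theta]\subseteq\mathcal V_i$ for all $v\in J$;
2. the densities of $v_i$ and $\tau_i$ are at least $\lambda$ on $J$;
3. the density of $\tau_i$ is at most $\Lambda$ on $(0,\infty)$.

**Proposition 3.** *Consider a concave auction of dimension $d$ and a contested interval.*

*(a) If $h\ge\theta/(32(d+1))$, then every ex-ante $\epsilon$-BNE with $\epsilon\le\dfrac{\theta^2\lambda^3h}{2^{14}\Lambda(d+1)^2}$ has*

$$\mathcal L\ge\frac{\theta^3\lambda^5h}{2^{26}\Lambda^3(d+1)^4}.$$

*(b) Every dominant-strategy equilibrium has*

$$\mathcal L\ge\frac{\theta^3\lambda^3h^3}{800\,\Lambda(d+1)^2}.$$

Part (a) tolerates an equilibrium error of order $d^{-2}$, which is much larger than the loss itself. It therefore also covers the approximate equilibria returned by learning algorithms. Together, the three propositions give the main result.

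**Theorem 1.** *Fix the bidders and their bundles. For every regular prior $F$,*

$$\mathcal L_d(F)=\Theta(d^{-4})\qquad\text{and}\qquad\mathcal L_d^{\rm DS}(F)=\Theta(d^{-2}).$$

*Moreover, $\sup_F\mathcal L_d(F)=\Theta(d^{-3})$. The same rates hold if only admissible auctions are allowed, or only auctions that satisfy strict ex-interim payoff monotonicity.*

Proposition 3 and Theorem 1 are proved in Appendix C.

## 6 Conclusion and future work

No finite-dimensional concave auction is fully efficient under a regular prior, but the loss falls much faster than discretization suggests. A loss of $\varepsilon$ takes $\Theta(\varepsilon^{-1/4})$ coordinates in Bayesian equilibrium and $\Theta(\varepsilon^{-1/2})$ in dominant strategies.

The constants are large, so these are asymptotic statements. Proposition 1 also asserts only that a good equilibrium exists. We do not know whether $d^{-4}$ remains attainable if the equilibrium must be unique or globally attracting under gradient dynamics. The optimal rate for bidders with several bundles, as in the LLLLGG environment of [1], is also open.

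## A Proof of Proposition 1

Throughout, $C_1,C_2,\dots$ are absolute constants.

**Step 1: Choosing the cells.** Fix $\xi\in(0,1]$. Let $a=2$ for part (a) and $a=1$ for part (b). Starting from $t_0=0$, end each cell as soon as $m_k\Delta_k^a=\xi$, or at $\bar v_i$ if this never happens. This is possible because $\mu_i$ has no atoms in $(0,\infty)$ (Lemma 2, Appendix D). There are finitely many cells. All but the last satisfy $m_k\Delta_k^a=\xi$, and the last satisfies $m_K\Delta_K^a\le\xi$.

Let $Y_k=\mathbb E[G_i(v_i)\mid v_i\in I_k]$. Then

$$q_s=Y_{s+1}-Y_s=\big(G_i(t_s)-Y_s\big)+\big(Y_{s+1}-G_i(t_s)\big).$$

So each cell splits its mass $m_k$ between its two endpoints, and $q_s$ is the total received by $t_s$. In particular $q_s\le m_s+m_{s+1}$. Also $q_s>0$, because $m_s>0$ and $f_i>0$ make the first bracket positive. For $v\in I_j$, the splitting gives

$$D(v,k)\ge\sum_{c\text{ strictly between }j\text{ and }k}m_c\operatorname{dist}(v,I_c).\tag{4}$$

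**Step 2: A faithful code.** The last boundary gets its own coordinate $H_{K-1}(k)$. For $s\le K-2$, let $c(s)$ be the shorter of the two cells adjacent to $t_s$. Assign $s$ to the *class* $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta_{c(s)}\in(\delta/2,\delta]$, and put $\nu=\xi/\delta^a$. Within a class,

$$m_{c(s)}\ge\nu,\qquad q_s\le2m_{c(s)}\le8\nu,$$

and both cells adjacent to a boundary are longer than $\delta/2$. Each cell equals $c(s)$ for at most two boundaries $s$. Hence the class has size $M_\delta\le\min\{2/\delta,\,2/\nu\}$.

Let $R$ be the power of two in $[80\delta^{-1/2},160\delta^{-1/2})$. We encode the class in the shorter of two ways.

- Use the $M_\delta$ coordinates $H_s(k)$. These contribute nothing to the left side of (2).
- Apply the map of Lemma 3 (Appendix D) to the number of class boundaries to the left of cell $k$. This uses $32R$ coordinates and is allowed since $M_\delta<R^2$.

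The codeword $z_k$ is the concatenation over all classes. Its dimension is at most

$$1+\sum_{\delta\text{ nonempty}}\min\{2\delta^a/\xi,\ 5120\,\delta^{-1/2}\}.\tag{5}$$

To verify (2), let $v\in I_j$ and $k>j$. The case $k<j$ is symmetric. Suppose a class has the $r$ boundaries $s_1<\dots<s_r$ between cells $j$ and $k$. By Lemma 3, it contributes nothing to the left side of (2) if $r\le R$. Otherwise it contributes at most

$$8\nu\cdot12r^2/R^2\le\nu\delta r^2/64.$$

In this case $r>80$. For $2\le e\le r-1$, the cell $c(s_e)$ lies strictly between $j$ and $k$, at distance at least $(e-2)\delta/2$ from $v$. Thus

$$\sum_{e=2}^{r-1}m_{c(s_e)}\operatorname{dist}(v,I_{c(s_e)})\ge\frac{\nu\delta(r-2)(r-3)}4\ge\frac{\nu\delta r^2}{16}.$$

Summed over all classes, the left sides count each cell at most twice. By (4), their sum is at most $2D(v,k)$. So the left side of (2) is at most $D(v,k)/2$.

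**Step 3: Feasibility and admissibility.** Take $\eta$ so small that $H_s^{+,\eta}\le H_s^++\gamma/(2n)$ for all bidders and all $s$. Suppose every bid lies in one of the chosen balls, and let $c$ be the corresponding cells. Since $\sum_sq_s(c_{-i})\le1$, we have, coordinatewise,

$$0\le x(b)\le(1-\gamma)y(c)+\gamma\,(1/n,\dots,1/n)\in\mathcal X.$$

If instead some bid $b_l$ lies in none of the balls, then $x_i(b)=0$ for all $i\ne l$, and $0\le x_l(b)\le1$. In both cases $x(b)\in\mathcal X$.

In (3), $x_i$ is concave and $p_i$ is strictly convex in $b_i$. Both are continuously differentiable in $b_i$ with uniformly bounded gradients. Payments are nonnegative and vanish at $b_i=z_1$. So the auction is admissible.

**Step 4: An equilibrium.** Opponents affect a bidder only through the numbers $\pi_{l,k}=\mathbb E\,\chi_{l,k}(\beta_l(v_l))$. Put $q_s^\pi=\sum_{c_{-i}}q_s(c_{-i})\prod_{l\ne i}\pi_{l,c_l}$. Up to a term independent of $b$, the interim utility is

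$$\Phi^{\eta,\pi}(v,b)=(1-\gamma)\sum_sq_s^\pi\big(vH_s^{+,\eta}(b)-t_sH_s^{-,\eta}(b)\big)-\eta\|b-z_1\|^2 .$$

Let $\pi^0_{l,k}=F_l(I_{l,k})>0$. Let $\mathcal N$ be the box of all $\pi$ with $\pi_{l,k}/\pi^0_{l,k}\in[(3/4)^{1/n},(5/4)^{1/n}]$. On $\mathcal N$ we have $\frac34q_s\le q_s^\pi\le\frac54q_s$.

First consider $\eta=0$, with $H_s^{\pm,0}=H_s^\pm$. Let $v$ be interior to $I_j$ and let $b=\sum_k\rho_kz_k$. Since $v,t_s\in[0,1]$,

$$vH_s^+(b)-t_sH_s^-(b)\le\sum_k\rho_k\Big[(v-t_s)H_s(k)+(A^+_{j,s}-A^-_{j,s})(z_k)\Big].$$

With (2), this gives for every $\pi\in\mathcal N$

$$\Phi^{0,\pi}(v,b)-\Phi^{0,\pi}(v,z_j)\le(1-\gamma)\big(\tfrac58-\tfrac34\big)\sum_k\rho_kD(v,k).$$

We have $D(v,k)>0$ for $k\ne j$, so $z_j$ is the unique maximizer.

For $\eta>0$, the maximizer $\beta_i^{\eta,\pi}(v)$ is unique and continuous in $(\pi,v)$. Hence

$$T_\eta(\pi)_{i,k}=\mathbb E\,\chi_{i,k}\big(\beta_i^{\eta,\pi}(v_i)\big)$$

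is continuous in $\pi$. Fix $v$ interior to $I_j$. By uniform convergence of the objectives and compactness of $\mathcal N\times\mathcal A_i$, we have $\sup_{\pi\in\mathcal N}\|\beta_i^{\eta,\pi}(v)-z_j\|\to0$ as $\eta\to0$. Dominated convergence shows that $T_\eta\to\pi^0$ uniformly on $\mathcal N$.

For small $\eta$, the map $T_\eta$ therefore sends $\mathcal N$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding strategies form a BNE. As $\eta\to0$, the welfare of these equilibria tends to $(1-\gamma)\,\mathbb E[v\cdot y(c(v))]$, where $c(v)$ is the profile of cells containing $v$.

**Step 5: Welfare.** Let $\tilde v$ be an independent redraw of $v$ conditional on $c(v)$. Then $\tilde v\sim F$, and each pair $(v_i,\tilde v_i)$ is exchangeable and independent of $\tilde v_{-i}$. So the loss of the rule $y$ is

$$\mathbb E[(\tilde v-v)\cdot x^*(\tilde v)]=\frac12\sum_i\mathbb E\big[(\tilde v_i-v_i)(G_i(\tilde v_i)-G_i(v_i))\big]\le\frac12\sum_i\sum_kF_i(I_k)\,\Delta_km_k.\tag{6}$$

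*Part (a).* Hölder's inequality gives $(K-1)\xi^{1/3}\le\sum_km_k^{1/3}\Delta_k^{2/3}\le1$, so $K\le2\xi^{-1/3}$. Since $F_i(I_k)\le\Lambda\Delta_k$, the bound (6) is at most $n\Lambda\xi^{2/3}$. By Lemma 2, $m_k\le n\Lambda\Delta_k$, so every nonempty class has $\delta\ge(\xi/(n\Lambda))^{1/3}$. The geometric sum (5) is then at most $C_1(n\Lambda/\xi)^{1/6}$. Choose $\xi=n\Lambda(C_1/d)^6$.

*Part (b).* Here (6) is at most $n\xi/2$. Splitting (5) at $\delta=\xi^{2/3}$ leaves two geometric sums with total at most $C_2\xi^{-1/3}$. Choose $\xi=(C_2/d)^3$.

In both parts, take $\gamma$ and then $\eta$ small enough that the equilibrium loss is at most twice the bound obtained for (6). If the chosen $\xi$ exceeds $1$, the claimed bound exceeds $n$ for a suitable $C$. It is then met by the auction with $x=0$ and $p_i=b_i^2$ on $[0,1]$. ∎

## B Proof of Proposition 2

Let $\mathcal A_i=\{1\ge b^1\ge\dots\ge b^d\ge0\}$ and $t_s=s/d$. Read each bid as an independent lottery $\tilde v_i$ on $\{t_0,\dots,t_d\}$ with $\Pr[\tilde v_i\ge t_s]=b_i^s$.

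With probability $1-\gamma$, allocate $x^*(\tilde v)$. Otherwise, pick a bidder $i$ uniformly and serve her with probability $\tilde v_i$. Since $x_i^*$ is nondecreasing in its $i$-th argument,

$$x_i(b)=q_0(b_{-i})+\sum_{s=1}^dq_s(b_{-i})\,b_i^s,\qquad\frac{\gamma}{nd}\le q_s(b_{-i})\le1\quad(s\ge1).$$

Charge

$$p_i(b)=\sum_{s=1}^dq_s(b_{-i})\Big(t_{s-1}b_i^s+\frac{(b_i^s)^2}{2d}\Big).$$

This auction is admissible. For every $b_{-i}$, the optimal coordinate $b_i^s$ is $d(v_i-t_{s-1})$ clipped to $[0,1]$. This dominant strategy rounds $v_i$ to its two neighboring grid points without bias.

The optimal welfare is convex in $v$. By Jensen's inequality, the loss of $x^*(\tilde v)$ is therefore at most $\sum_i\mathbb E[(\tilde v_i-v_i)x_i^*(\tilde v)]$. Conditional on $\tilde v_{-i}$ and on a value $v_i\in[t_{s-1},t_s]$, the $i$-th term is at most

$$\frac1{4d}\big(x_i^*(t_s,\tilde v_{-i})-x_i^*(t_{s-1},\tilde v_{-i})\big).$$

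Each interval has probability at most $\Lambda/d$, and the increments sum to at most $1$. Hence $\mathcal L\le n\Lambda/(4d^2)+\gamma n$. Take $\gamma=1/(4d^2)$ and use $\Lambda\ge1$. ∎

## C Proofs of Proposition 3 and Theorem 1

Fix the bidder of Definition 3 and a profile $\beta$. Write $\omega$ for the opponents' values and $\tau=\tau_i(\omega)$. Let $x(b,\omega)$ and $u(v,b,\omega)$ be her allocation and utility against $\beta_{-i}(\omega)$. The allocation error of type $v$ is

$$e(v)=\mathbb E_\omega\big|x(\beta_i(v),\omega)-\mathbf 1\{v>\tau\}\big|.$$

For $v\in J$, put $r=\theta e(v)/(4\Lambda)<\theta$. The event $|\tau-v|\le r$ has probability at most $e(v)/2$. By (1), the welfare loss conditional on $v$ is at least $re(v)/2$. Hence

$$\mathcal L\ge\frac{\theta\lambda}{8\Lambda}\int_Je(v)^2\,dv.\tag{7}$$

**Lemma 1.** *Let $v_0<\dots<v_{d+1}$ be points of $J$ with gaps at least $g$, and let $b_k=\beta_i(v_k)$. There are a bid $b^\circ$ and a function $Z(\omega)\ge0$ such that*

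$$\mathbb E\big[Z\,\mathbf 1\{\tau\in J\}\big]\ge\frac{\lambda g}2-\max_ke(v_k).\tag{8}$$

*Moreover, there are weights $\kappa_k\ge0$ summing to one such that, for all $v\in J$ and all $\omega$,*

$$\theta Z(\omega)\le\sum_k\kappa_k\big(u(v,b^\circ,\omega)-u(v,b_k,\omega)\big).\tag{9}$$

*Proof.* The $d+2$ bids are affinely dependent. Choose $\alpha$ with $\sum_k\alpha_k=0$, $\sum_k\alpha_kb_k=0$ and $\sum_k|\alpha_k|=1$. Put

$$\kappa_k=|\alpha_k|,\qquad Z=\Big|\sum_k\alpha_kx(b_k,\omega)\Big|,\qquad b^\circ=2\sum_k\alpha_k^+b_k=2\sum_k\alpha_k^-b_k,$$

where $\alpha^\pm$ are the positive and negative parts. Concavity for the types $v\pm\theta$ gives

$$u(v\pm\theta,b^\circ,\omega)\ge2\sum_k\alpha_k^\pm\big(u(v,b_k,\omega)\pm\theta x(b_k,\omega)\big).$$

Utility is affine in the type. Averaging the two inequalities, and repeating the argument with $-\alpha$, yields (9).

For (8), let $S_r=\sum_{k\ge r}\alpha_k$. Then $S_0=S_{d+2}=0$ and $\alpha_k=S_k-S_{k+1}$, so $\sum_{r=1}^{d+1}|S_r|\ge1/2$. The event $\tau\in(v_{r-1},v_r)$ has probability at least $\lambda g$, and on it $\sum_k\alpha_k\mathbf 1\{v_k>\tau\}=S_r$. The triangle inequality gives (8). ∎

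We also use an elementary fact. A set that does not contain $d+2$ points with gaps at least $g$ has Lebesgue measure at most $2(d+1)g$, since the $g$-neighborhoods of a maximal such family cover it.

**Proof of Proposition 3(a).** Put

$$g=\frac{\theta\lambda}{128\Lambda(d+1)^2},\qquad w=4(d+1)g.$$

Then $\Lambda w^2=\theta\lambda g/8$. Since $\lambda\le\Lambda$, we also have $w\le h$. Write $\ell(v)=\bar\ell_i(\beta_i(v);v)$. Call $v\in J$ *good* if $e(v)\le\lambda g/8$ and $\ell(v)\le\theta\lambda g/16$.

Suppose that an interval of length $w$ in $J$ contains good types $v_0<\dots<v_{d+1}$ with gaps at least $g$. Let $X_k=\mathbb E_\omega x(b_k,\omega)$. Then

$$|X_k-X_0|\le\Lambda w+e(v_k)+e(v_0)<2\Lambda w.$$

Type $v_k$ gains at most $\ell(v_k)$ by bidding $b_0$ instead of $b_k$. So type $v_0$ gains at most $\ell(v_k)+(v_k-v_0)(X_k-X_0)$ by the same switch. Consequently

$$\bar\ell_i(b_k;v_0)\le\ell(v_0)+\ell(v_k)+w|X_k-X_0|<\tfrac38\theta\lambda g.$$

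Taking expectations in (9) at $v=v_0$ gives $\mathbb EZ<\frac38\lambda g$. But (8) gives $\mathbb EZ\ge\frac38\lambda g$, a contradiction.

Thus good types fill at most half of each interval of length $w$ in $J$. The types that are not good have measure at least $\lfloor h/w\rfloor w/2\ge h/4$. By Markov's inequality, those with $\ell(v)>\theta\lambda g/16$ have measure at most $16\epsilon/(\theta\lambda^2g)\le h/8$. Therefore $e>\lambda g/8$ on a set of measure at least $h/8$. By (7),

$$\mathcal L\ge\frac{\theta\lambda^3hg^2}{2^{12}\Lambda},$$

which is the claimed bound. ∎

**Proof of Proposition 3(b).** Fix $\omega$ with $\tau\in J$, and let $X_\omega(t)=x(\beta_i(t),\omega)$. By dominance, $t\mapsto u(t,\beta_i(t),\omega)$ is convex with subgradient $X_\omega(t)$. For every $v_k\in J$ and every bid $b^\circ$, it follows that

$$u(\tau,b^\circ,\omega)-u(\tau,\beta_i(v_k),\omega)\le\int_\tau^{v_k}\big(X_\omega(v_k)-X_\omega(t)\big)\,dt\le\int_J\big|X_\omega(t)-\mathbf 1\{t>\tau\}\big|\,dt.$$

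Put $E=\int_Je$. The set $\{v\in J:e(v)\le2E/h\}$ has measure at least $h/2$. So it contains $d+2$ points with gaps at least $g=h/(5(d+1))$.

Apply Lemma 1 to these points, using (9) with $v=\tau(\omega)$. This gives $\lambda g/2-2E/h\le E/\theta$. Since $2\theta+h\le1$, we obtain

$$E\ge\frac{\theta\lambda h^2}{10(d+1)}.$$

The claim follows from (7) and $\int_Je^2\ge E^2/h$. ∎

**Proof of Theorem 1.** The upper bounds are Propositions 1 and 2. For the lower bounds we find contested intervals.

Let bidders $i$ and $l$ have overlapping bundles. If the remaining values sum to at most $\sigma$ and $v_l\ge\sigma$, then $\tau_i=v_l+c$, where $|c|\le\sigma$ and $c$ depends only on the remaining values.

For a regular prior, let $\bar v=\min\{\bar v_i,\bar v_l\}$ and $\sigma=\bar v/8$. The remaining values sum to at most $\sigma$ with positive probability. So the density of $\tau_i$ is bounded below on $J=[\bar v/4,3\bar v/4]$, and Lemma 2 bounds it above. Thus $J$ is contested with $\theta=\bar v/4$ and parameters independent of $d$. Proposition 3 gives both rates.

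For the worst case, put $h=1/(8d)$. Draw $v_i$ and $v_l$ from the equal mixture of the uniform laws on $[0,1]$ and $[\frac12-h,\frac12+2h]$. Draw all other values uniformly from $[0,h/n]$. Taking $\sigma=h$ and using Lemma 2, the interval $[\frac12,\frac12+h]$ is contested with $\theta=1/4$, $\lambda=1/(6h)$ and $\Lambda=n^2/h$. Proposition 3(a) gives $\mathcal L=\Omega(h^{-1}d^{-4})=\Omega(d^{-3})$.

The last sentence of the theorem holds because admissible auctions satisfy the criterion, and auctions satisfying it are concave. ∎

## D Auxiliary results

**Lemma 2.** *The law $\mu_i$ is absolutely continuous on $(0,\infty)$. If all $f_l\le\Lambda$, its density there is at most $(n-1)\Lambda$.*

*Proof.* Almost surely, the two maxima defining $\tau_i$ have unique maximizers $W_0\not\ni i$ and $W_1\ni i$. If $\tau_i>0$, some bidder $l$ belongs to $W_0\setminus W_1$.

Fix all values except $v_l$. In each maximization, $l$ is selected exactly when $v_l$ exceeds a threshold. So $l\in W_0\setminus W_1$ holds on an interval of values $v_l$, and on that interval $\tau_i=v_l+\text{const}$. A union bound over $l$ proves both claims. ∎

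**Lemma 3.** *Let $R=2^m\ge2$ and $Q=\{0,\dots,R^2-1\}$. There is a map $\phi:Q\to\{0,1\}^{32R}$ with the following property. For all $j,s\in Q$ there are affine functions $A^\pm_{j,s}$ such that, for all $k\in Q$,*

$$A^-_{j,s}(\phi(k))\le\mathbf 1\{k\ge s\}\le A^+_{j,s}(\phi(k))$$

*and*

$$\sum_{s\in Q}(A^+_{j,s}-A^-_{j,s})(\phi(k))\le\begin{cases}0&\text{if }|k-j|\le R,\\ 12\,(k-j)^2/R^2&\text{otherwise.}\end{cases}$$

*Proof.* For $0\le l\le m$, split $Q$ into consecutive *blocks of level $l$*, each of length $4^l$. Let $B_l(s)$ be the block of level $l$ containing $s$. Put $w_l=4R\,2^l$, so that $4^{l+1}\le w_l$.

For each $l<m$, the vector $\phi(k)$ contains the one-hot encoding of

$$\lfloor k/4^l\rfloor\bmod(16R/2^l).$$

This takes fewer than $32R$ coordinates in total, and we pad with zeros. For each block $B$ of level $l<m$, one coordinate $\psi_B(k)$ indicates whether $k$ is congruent modulo $4w_l$ to a point of $B$. In particular $\psi_B\ge\mathbf 1_B$.

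Fix $j$. For a threshold $s$, let $l(s)$ be the least $l\ge0$ with $|s-j|\le w_l$. Then $l(s)<m$. Define two families of blocks.

- $\mathcal B^+$ contains $B_{l(s)}(s)$. For each $l(s)\le l<m$, it also contains the blocks of level $l$ inside $B_{l+1}(s)$ that lie to the right of $B_l(s)$.
- $\mathcal B^-$ contains the corresponding blocks to the left. If $l(s)>0$, it also contains $B_{l(s)}(s)$.

The first family covers $\{k\ge s\}$ and the second covers $\{k<s\}$. Hence

$$A^+_{j,s}=\sum_{B\in\mathcal B^+}\psi_B,\qquad A^-_{j,s}=1-\sum_{B\in\mathcal B^-}\psi_B$$

satisfy the pointwise inequalities. Together the two families partition $Q$, except that $B_{l(s)}(s)$ occurs twice when $l(s)>0$. Counting that block with multiplicity,

$$(A^+_{j,s}-A^-_{j,s})(\phi(k))=\mathbf 1\{l(s)>0,\ k\in B_{l(s)}(s)\}+\sum_{B\in\mathcal B^+\uplus\mathcal B^-}\big(\psi_B(k)-\mathbf 1_B(k)\big).$$

We now fix $k$ and sum over $s$, level by level.

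*The first term.* Suppose it is nonzero and $l(s)=l$. Then $s\in B_l(k)$, which leaves at most $4^l$ choices of $s$. Moreover, $|k-j|>w_{l-1}-4^l\ge R\,2^l$.

*The second term.* Suppose a block $B$ of level $l$ contributes. Then $|s-j|\le w_l$, and $B\subseteq B_{l+1}(s)$ contains a point $k'\ne k$ congruent to $k$ modulo $4w_l$. Since $|k'-j|<2w_l$, the point $k'$ is determined by $j$, $k$ and $l$, and $|k-j|>2w_l>R\,2^l$. There are at most $4^{l+1}$ thresholds $s\in B_{l+1}(k')$, and each contributes at most $2$.

So level $l$ contributes at most $9\cdot4^l$, and it contributes only if $R\,2^l<|k-j|$. The total is zero if $|k-j|\le R$. Otherwise the geometric sum is at most $12(k-j)^2/R^2$. ∎
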